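\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\WAR}{\mathit{WAR}}

\title{Short proofs of simultaneous approximation bounds\\ for scheduling problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weak simultaneous approximation ratio (WAR) measures how well one
schedule can minimize the sum of the $k$ largest machine loads for all
$k$ at once. For non-preemptive scheduling on identical machines, Wan
bounded it by $3/2$, and by $\sqrt5-1$ on three machines. We give
simpler proofs that yield $4/3$ and $8/7$. The bound $4/3$ comes from
summing one weight function over two schedules. We also reprove Wan's
other bounds on WAR, and show that the ratio equals $(\sqrt m+1)/2$ for
preemptive or fractional scheduling on $m$ unrelated machines, or on $m$
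related machines whose speeds belong to the input.

\medskip\noindent{\bf Keywords.} scheduling; simultaneous approximation
ratio; LPT; weight function
\end{abstract}

\section{Introduction}

The makespan of a schedule depends only on its busiest machine. A finer
test of balance looks at the total load of the $k$ busiest machines for
every $k$. Approximation of all these sums by one solution was studied as
a notion of fairness by \citet{GMP05} and \citet{KK06}. \citet{Wan13}
bounded the best possible factor in nine scheduling environments. This
paper gives short, self-contained proofs of all nine results.

Wan's most involved argument is that of his Theorem~2, which shows that
the longest processing time rule (LPT) achieves the factor $3/2$ on
identical machines. The closest earlier results are as follows.
\citet{Gr69} found the tight ratio $\frac43-\frac1{3m}$ of LPT for the
makespan on $m$ machines. \citet{CW75} obtained the factor $3/2$ for all
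$\ell_p$ norms, and \citet{AT04} obtained one schedule with factor
$1.388$ for all symmetric monotone norms, which include the sums above.
(We quote these last two results from \citet{GMS23}.)

We use Wan's notation. Jobs $J_1,\dots,J_n$ are to be processed on
machines $M_1,\dots,M_m$, where $m\ge2$, and $J_j$ takes time $p_{ij}>0$
on $M_i$. The machines are \emph{identical} ($P$) if $p_{ij}=p_j$,
\emph{related} ($Q$) if $p_{ij}=p_j/s_i$, and \emph{unrelated} ($R$) in
general. We call $p_j$ the \emph{size} of $J_j$ and $s_i$ the
\emph{speed} of $M_i$. A machine handles one job at a time. In the
\emph{non-preemptive} mode ($NP$) a job runs in one piece. In the
\emph{preemptive} mode ($PP$) it may be cut into pieces that do not
overlap in time, and in the \emph{fractional} mode ($FP$) the pieces may
overlap. A symbol such as $Pm(NP)$ names the machine type, the number of
machines and the mode.

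The \emph{load} of a machine is the time at which it finishes; idle time
is allowed and counts towards the load. Throughout the paper,
$x_1\ge\dots\ge x_m$ are the loads of a schedule $S$,
$y_1\ge\dots\ge y_m$ are those of a competing schedule $T$, and
\[
X_k=x_1+\dots+x_k,\qquad Y_k=y_1+\dots+y_k,\qquad X_0=Y_0=0.
\]
Let $s(S)$ be the least $\alpha$ such that $X_k\le\alpha Y_k$ for all $k$
and all feasible $T$. The \emph{weak simultaneous approximation ratio}
of a problem $\mathcal P$ is
$\WAR(\mathcal P)=\sup_{\mathcal I}\inf_S s(S)$, where $\mathcal I$
ranges over the instances and $S$ over the feasible schedules of
$\mathcal I$.

Table~\ref{tab} collects the results. Wan's table has $3/2$ in place of
$4/3$, and has the range from $\frac{\sqrt m+1}2$ to $\sqrt m$ in the
three starred entries. We also improve his bound $\sqrt5-1\approx1.236$
for $P3(NP)$ to $8/7\approx1.143$, and reprove his results for fixed
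speeds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
 & identical & related & unrelated\\ \hline
non-preemptive & $1<\WAR\le\frac43$ \ ($m\ge3$)
 & $\frac{\sqrt m+1}2\le\WAR\le\sqrt m$
 & $\frac{\sqrt m+1}2\le\WAR\le\sqrt m$\\ \hline
preemptive & $1$ & $\frac{\sqrt m+1}2$ \ ($*$)
 & $\frac{\sqrt m+1}2$ \ ($*$)\\ \hline
fractional & $1$ & $\frac{\sqrt m+1}2$
 & $\frac{\sqrt m+1}2$ \ ($*$)\\ \hline
\end{tabular}
\caption{Bounds proved in this paper. Speeds belong to the input.}
\label{tab}
\end{table}

The main simplification is the proof of Theorem~\ref{th:lpt}. Wan first
shows that LPT is exactly optimal on a set of long jobs. This takes three
rounds of exchanges, supported by a five-case lemma on concatenated
vectors, and is followed by a separate estimate for the other jobs. We
need neither exchanges nor an optimal subinstance. We take the first $k$
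at which the bound would fail, and count the total weight of the jobs in
$S$ and in $T$. Examining the last job of a machine, with a threshold of
one third, is the idea of \citet{Gr69}. Weight functions are a standard
tool from bin packing \citep{JDUGG74}. Our contribution is a weight that
handles $k$ machines together.

Sections 2, 3 and 4 treat identical, related and unrelated machines,
in that order.

\section{Identical machines}

On two machines, a schedule of minimum makespan without idle time
minimizes both $X_1$ and $X_2$, so $\WAR(P2(NP))=1$. For $m\ge3$ we pad
a rounded form of Wan's three-machine example. Take jobs of sizes
$4,4,4,6,6,9$ and $m-3$ jobs of size $11$. With each job of size $11$
alone, the grouping $\{4,4,4\},\{6,6\},\{9\}$ has $Y_1=12$, and the
grouping $\{4,6\},\{4,6\},\{4,9\}$ has $Y_{m-1}=11m-10$. In any schedule,
either the job of size $9$ shares its machine and $X_1\ge13$, or it is
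alone and $X_{m-1}\ge11m-9$. Hence $\WAR(Pm(NP))>1$.

For the upper bounds we use the following observation on prefix sums.

\begin{lemma}\label{le:first}
Let $\alpha\ge1$ and $X_m\le Y_m$. If $k$ is the smallest index with
$X_k>\alpha Y_k$, then $x_k>\alpha y_k$ and $x_m<y_k$.
\end{lemma}

\begin{proof}
The first inequality follows from $X_{k-1}\le\alpha Y_{k-1}$. If the
second failed, we would have
$X_m\ge X_k+(m-k)y_k>Y_k+(m-k)y_k\ge Y_m$.
\end{proof}

LPT takes the jobs in non-increasing order of size and appends each to a
currently least loaded machine. In the resulting schedule no job starts
after time $x_m$, and $X_m\le Y_m$ for every $T$.

\begin{theo}\label{th:lpt}
Every LPT schedule $S$ for $Pm(NP)$ has $s(S)\le\frac43$. Thus
$\WAR(Pm(NP))\le\frac43$.
\end{theo}

\begin{proof}
Suppose that $X_k>\frac43Y_k$ for some $T$, and take the smallest such
$k$ for this $T$. By Lemma~\ref{le:first} we may scale the sizes so that
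\[
x_k=4,\qquad x_m<y_k<3 .
\]
Call the $k$ most loaded machines of $S$ \emph{heavy}. Some heavy machine
has more than one job. Otherwise $X_k$ would be the total size of $k$
jobs, which occupy at most $k$ machines in $T$, giving $X_k\le Y_k$. Let
$4u$ be the largest load of a heavy machine with more than one job. Then
$u\ge1$. Give a job of size $p$ the weight
\[
w(p)=\min\{p,\;u\lfloor p\rfloor\},
\]
and let $W$ be the total weight of all jobs.

In $T$, every machine has weight at most its load. Each of the $m-k$
least loaded machines has load below $3$, so its jobs satisfy
$\sum\lfloor p_j\rfloor\le2$ and weigh at most $2u$ in total. Therefore
\begin{equation}\label{eq:T}
W\le Y_k+2u(m-k).
\end{equation}

In $S$, a heavy machine with a single job, of size $p\ge4$, has weight at
least $\lfloor p\rfloor\ge p-1\ge\frac34p$. Any other heavy machine has
load $4v$ with $1\le v\le u$. Its last job $J$ starts before time
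$3\le3v$, so $J$ has size at least $v$. As the shortest of at least two
jobs on this machine, $J$ starts no earlier than $2v$. So just before $J$
is assigned, \emph{every} machine has load at least $2v$, made up of jobs
of size at least $v$. It thus holds one job of size at least $2v$ or two
jobs of size at least $v$. Since $1\le v\le u$,
\[
w(p)\ge v\ \text{ for }p\ge v,\qquad w(p)\ge2v\ \text{ for }p\ge2v .
\]
Hence every machine already has weight at least $2v$, and $J$ raises the
weight of its own machine to at least $3v$.

Thus each heavy machine weighs at least $\frac34$ of its load, and the
case $v=u$ shows that every machine of $S$ weighs at least $2u$.
Therefore
\begin{equation}\label{eq:S}
W\ge\tfrac34X_k+2u(m-k).
\end{equation}
Together, (\ref{eq:T}) and (\ref{eq:S}) give $X_k\le\frac43Y_k$, a
contradiction.
\end{proof}

By the tightness of Graham's makespan bound, no smaller constant holds
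for LPT for all $m$. On three machines we use a different schedule.

\begin{theo}\label{th:three}
$\WAR(P3(NP))\le\frac87$.
\end{theo}

\begin{proof}
Choose $S$ without idle time so that $(x_1,x_2,x_3)$ is lexicographically
smallest. For every $T$ we have $X_1\le Y_1$ and $X_3\le Y_3$, so only
$X_2$ remains. A machine of load $L>2x_3$ has just one job. Otherwise,
moving its shortest job to the least loaded machine would leave both
loads below $L$, contrary to the choice of $S$. So if $x_2>2x_3$, then
$X_2$ is the total size of two jobs and $X_2\le Y_2$. If $x_2\le2x_3$,
then
\[
2Y_2\ge Y_1+Y_3\ge2x_1+x_2+x_3\ge2x_1+\tfrac32x_2\ge\tfrac74X_2 .
\qedhere
\]
\end{proof}

For the other two modes we keep Wan's schedules, and
Lemma~\ref{le:first} shortens his analysis of the preemptive one.

\begin{theo}
$\WAR(Pm(PP))=\WAR(Pm(FP))=1$.
\end{theo}

\begin{proof}
In the fractional mode, splitting every job equally gives
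$X_k=\frac kmX_m\le\frac kmY_m\le Y_k$.

In the preemptive mode, let $c$ be the remaining work divided by the
number of remaining machines. While some job is longer than $c$, give it
a machine of its own and remove both. This decreases $c$ and never
removes the last machine. Then apply the rule of \citet{Mc59}: lay the
remaining jobs end to end and cut them into stretches of length $c$, one
for each remaining machine. None of these jobs is longer than $c$, so
none overlaps itself. The resulting schedule $S$ has $x_m=c$ and no idle
time.

Suppose that $X_k>Y_k$ for some $T$, with $k$ smallest.
Lemma~\ref{le:first} gives $x_k>c$, so $X_k$ is the total size of $k$
jobs. At time $\tau$, schedule $T$ runs at most
$\min\{k,|\{i:y_i>\tau\}|\}=|\{i\le k:y_i>\tau\}|$ of these jobs.
Integrating over $\tau\ge0$ gives $X_k\le Y_k$, a contradiction.
\end{proof}

\section{Related machines}

Order the speeds as $s_1\ge\dots\ge s_m>0$, and put $s_{m+1}=0$ and
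$D=s_1+\dots+s_m$. Write $D/s_1=t+\Delta$ with $t$ an integer and
$0\le\Delta<1$, and set
\[
\rho=\frac{D}{s_1+\dots+s_t+\Delta s_{t+1}} .
\]
The next theorem, its extremal schedule and the summation by parts in its
proof are due to \citet{Wan13}. Applying that summation directly to
sorted loads gives the lower bound in all three modes at once, with no
reduction from one mode to another.

\begin{theo}\label{th:related}
For fixed speeds, $\WAR(Qm(FP))=\rho$, and both $\WAR(Qm(NP))$ and
$\WAR(Qm(PP))$ are at least $\rho$.
\end{theo}

\begin{proof}
Normalize the total size of the jobs to $1$. Let
$z=\frac1D(1,\dots,1,\Delta,0,\dots,0)\in\mathbb R^m$, with $t$ ones (the
entry $\Delta$ is absent if $t=m$). Its prefix sums are
$Z_k=\min\{k/D,1/s_1\}$, and $\sum_is_iz_i=1/\rho$. A machine completes
work at most its speed times its load. So in every mode the rearrangement
inequality gives $\sum_is_ix_i\ge1$ and $\sum_is_iy_i\ge1$ for all
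schedules $S$ and $T$.

For the lower bounds, take $n$ jobs of size $1/n$ and let
$\varepsilon=D/(ns_m)$. Putting all jobs on $M_1$ makes every prefix sum
$1/s_1$. Putting at most $\lceil ns_i/D\rceil$ jobs on each $M_i$ makes
every load at most $(1+\varepsilon)/D$. Both schedules are feasible in
every mode, so any $S$ has $X_k\le(1+\varepsilon)s(S)Z_k$ for all $k$.
Hence
\[
1\le\sum_{i=1}^ms_ix_i=\sum_{k=1}^m(s_k-s_{k+1})X_k
\le(1+\varepsilon)s(S)\sum_{k=1}^m(s_k-s_{k+1})Z_k
=\frac{(1+\varepsilon)s(S)}{\rho}.
\]
Letting $n\to\infty$ proves the three lower bounds.

For the upper bound in the fractional mode, give $M_i$ the fraction
$\rho s_iz_i$ of every job. These fractions sum to $1$, and
$X_k=\rho Z_k$. For every $T$ and $k$,
\[
1\le Dy_k+\sum_{i=1}^ms_i(y_i-y_k)
\le\frac Dk\cdot ky_k+s_1(Y_k-ky_k)
\le\max\Big\{\frac Dk,s_1\Big\}Y_k=\frac{Y_k}{Z_k}.
\]
Thus $X_k\le\rho Y_k$.
\end{proof}

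Wan's speeds $s_1=\sqrt m+1$ and $s_2=\dots=s_m=1$ give $D=m+\sqrt m$ and
$t+\Delta=\sqrt m$, so that
\begin{equation}\label{eq:lower}
\rho=\frac{m+\sqrt m}{2\sqrt m}=\frac{\sqrt m+1}2 .
\end{equation}
This is a lower bound in every mode when the speeds belong to the input,
and therefore also on unrelated machines. We need not maximize $\rho$
over the speeds, because the next section supplies the matching upper
bound.

\section{Unrelated machines}

Wan obtains the bound $\sqrt m$ by choosing between a schedule of minimum
makespan and one of minimum total load. When jobs may be cut, we can also
run a part of each.

\begin{lemma}\label{le:unrelated}
$\WAR(Rm(NP))\le\sqrt m$, and both $\WAR(Rm(PP))$ and $\WAR(Rm(FP))$ are
at most $\frac{\sqrt m+1}2$.
\end{lemma}

\begin{proof}
Let $A$ be a schedule of minimum makespan $C$ in the given mode. (The
minimum is attained; for the preemptive mode see \citealp{LL78}.) Let $B$
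run each job on a machine where it is shortest, without idle time. Its
total load $V=\sum_j\min_ip_{ij}$ is the least possible. Hence $r=V/C$
lies in $[1,m]$, and every $T$ has $Y_1\ge C$ and $Y_m\ge V$.

Suppose that, for some $\lambda\in[0,1]$, a schedule $S$ satisfies
\begin{equation}\label{eq:mix}
X_k\le\lambda kC+(1-\lambda)V,\qquad k=1,\dots,m .
\end{equation}
The right side is affine in $k$, and $Y_k$ is concave in $k$. So the
right side is at most $\alpha Y_k$ for all $k$ once this holds for $k=1$
and $k=m$. Therefore
\begin{equation}\label{eq:ends}
s(S)\le\max\Big\{\lambda+(1-\lambda)r,\ \lambda\frac mr+1-\lambda\Big\}.
\end{equation}
Schedules $A$ and $B$ satisfy (\ref{eq:mix}) with $\lambda=1$ and
$\lambda=0$, respectively. One of them thus has ratio at most
$\min\{m/r,r\}\le\sqrt m$.

In the preemptive and fractional modes every $\lambda\in[0,1]$ is
available. Run $A$ with all times multiplied by $\lambda$, which
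processes the fraction $\lambda$ of each job. Starting at time
$\lambda C$, run $B$ with all times multiplied by $1-\lambda$. This
schedule is feasible. The load of each machine is at most $\lambda C$
plus $1-\lambda$ times its load in $B$, so (\ref{eq:mix}) holds. For
$\lambda=(r-1)/(r+m/r-2)\in[0,1]$, both terms in (\ref{eq:ends}) equal
\[
\frac{m-1}{r+m/r-2}\le\frac{m-1}{2\sqrt m-2}=\frac{\sqrt m+1}2 .
\qedhere
\]
\end{proof}

These upper bounds apply in particular to related machines. With
Theorem~\ref{th:related} and (\ref{eq:lower}), they complete
Table~\ref{tab}.

\begin{theo}
Let the speeds of related machines belong to the input. Then
$\WAR(\mathcal P)=\frac{\sqrt m+1}2$ for
$\mathcal P\in\{Qm(PP),Qm(FP),Rm(PP),Rm(FP)\}$, and
$\frac{\sqrt m+1}2\le\WAR(\mathcal P)\le\sqrt m$ for
$\mathcal P\in\{Qm(NP),Rm(NP)\}$.
\end{theo}

\begin{thebibliography}{99}

\bibitem[Azar and Taub(2004)]{AT04}
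Azar Y, Taub S (2004) All-norm approximation for scheduling on identical
machines. In: Algorithm Theory, SWAT 2004. Lecture Notes in Computer
Science 3111, Springer, pp 298--310

\bibitem[Chandra and Wong(1975)]{CW75}
Chandra AK, Wong CK (1975) Worst-case analysis of a placement algorithm
related to storage allocation. SIAM Journal on Computing 4(3): 249--263

\bibitem[Goel et~al.(2005)]{GMP05}
Goel A, Meyerson A, Plotkin S (2005) Approximate majorization and fair
online load balancing. ACM Transactions on Algorithms 1(2): 338--349

\bibitem[Graham(1969)]{Gr69}
Graham RL (1969) Bounds on multiprocessing timing anomalies. SIAM Journal
on Applied Mathematics 17(2): 416--429

\bibitem[Gupta et~al.(2023)]{GMS23}
Gupta S, Moondra J, Singh M (2023) Balancing notions of equity:
trade-offs between fair portfolio sizes and achievable guarantees.
arXiv:2311.03230

\bibitem[Johnson et~al.(1974)]{JDUGG74}
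Johnson DS, Demers A, Ullman JD, Garey MR, Graham RL (1974) Worst-case
performance bounds for simple one-dimensional packing algorithms. SIAM
Journal on Computing 3(4): 299--325

\bibitem[Kumar and Kleinberg(2006)]{KK06}
Kumar A, Kleinberg J (2006) Fairness measures for resource allocation.
SIAM Journal on Computing 36(3): 657--680

\bibitem[Lawler and Labetoulle(1978)]{LL78}
Lawler EL, Labetoulle J (1978) On preemptive scheduling of unrelated
parallel processors by linear programming. Journal of the ACM 25(4):
612--619

\bibitem[McNaughton(1959)]{Mc59}
McNaughton R (1959) Scheduling with deadlines and loss functions.
Management Science 6(1): 1--12

\bibitem[Wan(2013)]{Wan13}
Wan L (2013) Simultaneous approximation for scheduling problems.
arXiv:1304.4073

\end{thebibliography}
\end{document}
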